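\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ei}{\mathcal{E}_{\rm ind}}
\newcommand{\Ea}{\mathcal{E}_{\rm arb}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Compression--Deadline Trade-off of\\ Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{federated edge learning} (FEEL), devices compress their updates and the server closes each round at a deadline. Existing designs tune these two controls for one algorithm by minimizing an upper bound on its error. We determine their trade-off over all protocols. Suppose that $M$ devices hold independent smooth and strongly convex losses, with arbitrary known laws and condition number $\kappa$. In each round a device uploads $R$ bits per model coordinate and meets the deadline with probability $q$. We prove that, for large models, the minimax error after $N$ rounds is within a constant factor of
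\[
\big[1-\theta\,q\,(1-4^{-R})\big]^N,\qquad
\theta=\frac{2}{1+\sqrt{1+(M-1)(\kappa-1)^2/(M^2\kappa)}} .
\]
The converse allows arbitrary encoders, memory and local computation. The law gives the minimum training time over Rayleigh fading up to an additive constant, together with the optimal packet length and deadline. For two devices we remove the independence assumption and solve every schedule of unequal rates and missed deadlines. For many devices with arbitrary data, we determine the number of rounds within a factor $\sqrt2$.
\end{abstract}

\section{Introduction}
In \emph{federated edge learning} (FEEL), a server trains a model on data that stay on wireless devices. The uplink is slow and it fades, so the devices compress their updates and the server stops waiting at a deadline. The two controls interact. A longer packet says more but is more likely to be late. A later deadline admits more packets but leaves time for fewer rounds.

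Zhang \emph{et al.} \cite{zhang} asked how both should be chosen to minimize the training time. They answered for sparsified stochastic gradient descent (SGD), by minimizing an $O(1/N)$ bound on its error after $N$ rounds. This paper asks for the minimum over all algorithms.

\subsection{Limits of Data Compression in FEEL}
The lower bounds of \cite{tl,ak} apply to arbitrary protocols. They count total bits, and they capture neither the condition number nor the number of rounds. He, Huang and Yuan \cite{hhy} found the optimal order of the number of rounds for linear-span algorithms that use a black-box unbiased compressor.

Exact contraction factors are known in narrower settings. Lin, Kostina and Hassibi \cite{lkh} found them for classes of quantized gradient methods with one worker, and left the case of several workers open. Berg Thomsen, Taylor and Dieuleveut \cite{btd} found them for specific error-feedback algorithms.

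\subsection{Limits of Straggler Mitigation in FEEL}
Delay and outage enter the convergence bounds of particular algorithms in \cite{zhang,toe,msl}. On the converse side, Arjevani and Shamir \cite{as} proved that order $\sqrt\kappa$ rounds are needed under a structural assumption on the iterates. Tyurin \cite{tyurin} obtained time complexities under bandwidth constraints, up to logarithmic factors and for a restricted class of methods.

Bounds of this precision cannot locate an optimal deadline, because a change of deadline typically changes the training time by a constant factor. That requires the exact progress per round as a function of packet length and outage probability.

\subsection{Contribution and Organization}
We keep the network of \cite{zhang}, with its orthogonal fading uplinks, free downlink and strongly convex objective. We place no restriction on the algorithm. The contributions are the following.
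\begin{itemize}
\item \textbf{Exact convergence law:} For independent datasets and any number of identical links, the optimal contraction per round is $1-\theta q(1-4^{-R})$, at every rate and every outage probability (Theorem~\ref{th:ind}). With unequal links, the worst link determines the progress per round within a factor $2\sqrt2$.
\item \textbf{Arbitrary data and stragglers:} For two devices, the minimax error under any schedule is a product of explicit $2\times2$ matrices (Theorem~\ref{th:two}). For many devices, we give an algorithm within a factor $\sqrt2$ of optimal. It is asymptotically optimal unless $q(1-4^{-R})$ is of order $M^{-1/2}$ (Theorem~\ref{th:many}).
\item \textbf{Minimum training time:} We solve the joint compression and deadline problem for identical links, even when both controls may adapt to the history (Theorem~\ref{th:time}).
\end{itemize}

All results concern the large-model limit at a fixed number of bits per coordinate, and our schemes solve a local proximal problem exactly in each round. The scheme of Theorem~\ref{th:ind} uses the laws of the losses, and we do not claim that it is computationally efficient. The schemes of Theorems~\ref{th:two} and~\ref{th:many} use no laws.

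The schemes build on Point-SAGA \cite{defazio}, on randomized and compressed operator splitting \cite{cp,fedsplit,tny}, and on compression of differences \cite{diana}. The converse borrows the trace-free variables of vector approximate message passing \cite{vamp}, the entropy-power recursion of rate-limited control \cite{ne}, and Eldan's decomposition by a weak Gaussian observation \cite{eldan}. A transport coupling lets us apply these tools to arbitrary interactive protocols.

\emph{Organization:} Section~2 describes the system. Section~3 gives the aggregation scheme, the converse and the convergence laws. Section~4 minimizes the training time, Section~5 evaluates the law numerically, and Section~6 concludes. The proofs are in the appendices.

\section{System Models}
\subsection{Learning Model}
There are $M\ge2$ devices. Device $m$ holds a loss $f_m:\mathbb R^S\to\mathbb R$ and a fraction $a_m>0$ of the data. The server seeks the minimizer $w^*$ of $f=\sum_m a_mf_m$. We write $|\cdot|$ for the Euclidean norm.

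\begin{assumption}
Each $f_m$ is $\ell$-smooth and $\mu$-strongly convex, with $\kappa=\ell/\mu>1$ and $|\nabla f_m(0)|\le1$.
\end{assumption}

The increments $\Delta w$ and $\Delta g$ of the argument and the gradient between any two points then satisfy \cite[Thm.~2.1.12]{nesterov}
\begin{equation}\label{eq:sector}
\mu\ell|\Delta w|^2+|\Delta g|^2\le(\mu+\ell)\langle\Delta w,\Delta g\rangle .
\end{equation}
For $0<a<1$, define
\begin{equation}\label{eq:theta}
\theta(a)=\frac{2}{1+\sqrt{1+a(1-a)(\kappa-1)^2/\kappa}},
\qquad\text{so that}\qquad
\frac{1-\theta(a)}{\theta(a)^2}=a(1-a)\frac{(\kappa-1)^2}{4\kappa}.
\end{equation}
We abbreviate $\theta=\theta(1/M)$.

\subsection{Communication Model}
A round with deadline $T_D$ spends a fixed time $T_C>0$ on local computation and the rest on uploading. Each device has its own Rayleigh fading channel, with bandwidth $\beta S$ and mean signal-to-noise ratio $\snr_m$. As in \cite{zhang}, a packet of $R_m$ bits per coordinate arrives in time with probability
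\begin{equation}\label{eq:q}
q_m=\exp\Big(-\frac{2^{R_m/(\beta(T_D-T_C))}-1}{\snr_m}\Big),
\end{equation}
independently across devices and rounds. Late packets are discarded. The \emph{efficiency} of the link in that round is
\[
p_m=q_m(1-4^{-R_m}).
\]
Except for adaptive plans, Section~3 does not use the form of \eqref{eq:q}, and allows any finite $R_m\ge0$ and any $q_m\in[0,1]$.

\subsection{Compression Model}
The downlink is free, so all parties know the \emph{transcript} of delivered packets and outages. They also share randomness. A packet is any string of $\lfloor R_mS\rfloor$ bits computed from the device's loss, its private randomness and the public information. The output $\widehat w$ is any function of the public information. This covers sparsification, quantization, error feedback, local training and second-order methods.

A \emph{plan} specifies the number of rounds $N$ and the pairs $(R_{m,t},q_{m,t})$. We consider two minimax errors for a plan:
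\[
\Ei=\sup_{\pi_1\otimes\cdots\otimes\pi_M}\ \inf_{\rm protocol}\E[f(\widehat w)-f(w^*)],
\qquad
\Ea=\inf_{\rm protocol}\ \sup_{f_1,\dots,f_M}\E[f(\widehat w)-f(w^*)].
\]
In $\Ei$, the losses are drawn independently from arbitrary, possibly different laws $\pi_m$ that the protocol knows. In $\Ea$ they are arbitrary. Clearly $\Ei\le\Ea$.

We write $\mathcal E\lesssim x$ if $\limsup_{S\to\infty}\mathcal E\le Cx$, and $\mathcal E\gtrsim x$ if $\liminf_{S\to\infty}\mathcal E\ge x/C$. We write $\mathcal E\asymp x$ if both hold. The constant may depend on $M,\mu,\ell$ and the weights, but not on $N$ or the plan.

\section{Unbiased Aggregation and Optimal Convergence}
We first construct a scheme, then prove a converse, and then compare them.

\subsection{An Optimal Aggregation Scheme}
Compression and outage affect our schemes only through the efficiency.

\begin{lemma}[Unbiased transmission]\label{le:code}
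Fix $C_0$ and a link with efficiency $p>0$. There is a code such that, for large $S$ and uniformly in $|e|\le C_0$, the server's estimate $\widehat e$ of $e$ satisfies
\[
\E\widehat e=e,\qquad \E|\widehat e|^2\le|e|^2/p+o(1),\qquad|\widehat e|\le(C_0+1)/p .
\]
\end{lemma}
\begin{proof}See Appendix~A.\end{proof}

Let $a_m=a=1/M$, let the losses be independent, and let $\F$ be the public information so far. Put
\begin{equation}\label{eq:gamma}
\gamma=\frac{\mu+\ell}{2}\cdot\frac{\theta(1-a)}{1-\theta(1-a)} .
\end{equation}
Each round has three steps.
\begin{itemize}
\item \textbf{Broadcast:} The server announces $w=\E[w^*|\F]$ and $y_m=\E[\nabla f_m(w^*)|\F]$ for every $m$.
\item \textbf{Local training:} Device $m$ finds the minimizer $e_m$ of $f_m(w+e)-\langle y_m,e\rangle+\gamma|e|^2/2$.
\item \textbf{Upload:} Device $m$ sends $e_m-\E[e_m|\F]$ with the code of Lemma~\ref{le:code}.
\end{itemize}
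The output is the final conditional mean of $w^*$.

\begin{proposition}[Achievability]\label{pr:ach}
For equal weights and every plan, $\Ei\lesssim\prod_{t=1}^N(1-\theta\min_mp_{m,t})$.
\end{proposition}
\begin{proof}See Appendix~B.\end{proof}

\subsection{A Converse for All Protocols}
Choose any $\gamma_m\in[a_m\mu,a_m\ell]$, and set
\begin{equation}\label{eq:v}
\Gamma_m=\sum_{j\ne m}\gamma_j,\qquad
v_m=\frac{(\gamma_m-a_m\mu)(a_m\ell-\gamma_m)}{(\Gamma_m+a_m\mu)(\Gamma_m+a_m\ell)} .
\end{equation}
Let $\Lambda$ be the $M\times M$ matrix with zero diagonal and $\Lambda_{mj}=v_j$ for $j\neq m$. For a round with efficiencies $P={\rm diag}(p_1,\dots,p_M)$, put
\[
D(P)=I-P+P\Lambda .
\]
Inequalities between vectors are entrywise.

\begin{proposition}[Converse]\label{pr:conv}
Let $h>0$ satisfy $\Lambda h\le h$. The following hold with constants that may also depend on $(\gamma_m)$ and $h$.
\begin{enumerate}
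\item[(a)] For every plan, $\Ei\gtrsim\one^\top D(P_1)\cdots D(P_N)h$.
\item[(b)] Let the server choose deadlines and packet lengths adaptively over the channel \eqref{eq:q}, with total time at most $T$. If $D(P)h\ge e^{-\lambda T_D}h$ for every round it can choose, then $\Ei\gtrsim e^{-\lambda T}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~C.\end{proof}

\begin{remark}[Why the converse holds]
On a random quadratic instance, each device holds a residual that the server cannot predict. A packet removes on average at most a fraction $p_m$ of its entropy power. Correcting the model by the revealed part creates fresh, nearly Gaussian residuals at the other devices, with energy gains $v_j$. The matrix $D(P)$ records this transfer. An encoder may also send bits that become useful only later. The proof tracks variance and entropy power separately to show that this gains nothing.
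\end{remark}

\subsection{Convergence Analysis}
\begin{theorem}[Independent datasets]\label{th:ind}
Let $a_m=1/M$. If every device uses rate $R$ and success probability $q$ in each of $N$ rounds, then
\begin{equation}\label{eq:law}
\Ei\asymp\big[1-\theta\,q\,(1-4^{-R})\big]^N .
\end{equation}
If the devices instead have different constant efficiencies, the least being $p_{\min}$, then
\[
(1-2\sqrt2\,\theta p_{\min})_+^N\lesssim\Ei\lesssim(1-\theta p_{\min})^N .
\]
\end{theorem}
\begin{proof}See Appendix~D.\end{proof}

\begin{remark}[Independence saves rounds]
For $1\ll M\ll\kappa$ and efficiency near one, each factor $e$ of accuracy takes about $\frac12\sqrt{\kappa/M}$ rounds. Arbitrary data need about $\frac14\sqrt\kappa$ rounds, by Theorem~\ref{th:many}. Statistical preconditioning \cite{spag} gives related gains through concentration of Hessians. Here we need neither concentration nor identical distributions.
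\end{remark}

\begin{theorem}[Two devices, any data and any schedule]\label{th:two}
Let $M=2$ and $\varrho=1-\theta(a_1)$. For every plan, both $\mathcal E=\Ei$ and $\mathcal E=\Ea$ satisfy
\begin{equation}\label{eq:two}
\mathcal E\asymp\one^\top K_1\cdots K_N\one,\qquad
K_t=\begin{pmatrix}1-p_{1,t}&\varrho\,p_{1,t}\\ \varrho\,p_{2,t}&1-p_{2,t}\end{pmatrix}.
\end{equation}
One algorithm attains this for all plans, without knowing future rounds.
\end{theorem}
\begin{proof}See Appendix~E.\end{proof}

\begin{remark}[Rate, conditioning and stragglers]
Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. With equal weights, equal rates and no outage, \eqref{eq:two} contracts by $\rho^2+4^{-R}(1-\rho^2)$ per round. This exceeds both the Chebyshev factor $\rho^2$ and Shannon's factor $4^{-R}$ at every finite rate.

With constant efficiencies $0<p_1\le p_2$, the contraction is $1-\lambda$, where $\lambda$ is the smaller root of $(p_1-\lambda)(p_2-\lambda)=\varrho^2p_1p_2$. Hence $(1-\varrho)p_1\le\lambda\le(1-\varrho^2)p_1$, and a faster partner cannot double the straggler's progress. Taking $q_{m,t}\in\{0,1\}$ covers every fixed pattern of missed deadlines.
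\end{remark}

\begin{theorem}[Many devices, any data]\label{th:many}
Consider a sequence of systems with equal weights, identical constant links of efficiency $p>0$, $M\to\infty$ and $\kappa/M\to\infty$. The efficiency may vary arbitrarily along the sequence. Put
\[
n_1=\frac{\sqrt\kappa}4,\qquad n_2=\frac1{2p}\sqrt{\frac\kappa M}.
\]
For each system, take the lower and upper limits of $N/\ln(1/\Ea)$ as $S\to\infty$ and then $N\to\infty$. They lie between $(1-o(1))\max\{n_1,n_2\}$ and $(1+o(1))\sqrt{n_1^2+n_2^2}$.
\end{theorem}
\begin{proof}See Appendix~F.\end{proof}

In particular, compression and outage cost asymptotically no extra rounds when $p\gg M^{-1/2}$.

\section{Joint Compression and Deadline Optimization}
\subsection{Problem Formulation}
Let the weights be equal and let $\snr_m=\snr$. The server may choose each deadline and packet length from the transcript. The training time problem is
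\[
\mathcal P:\qquad T^*(\epsilon)=\inf\Big\{T:\ \limsup_{S\to\infty}\Ei\le\epsilon\ \text{ for protocols with }\sum_tT_D^{(t)}\le T\Big\}.
\]
This is problem $\mathcal P_1$ of \cite{zhang}, with the learning algorithm and the compressor added to the decision variables.

\subsection{Optimal Packet Length and Deadline}
For an upload window $x=T_D-T_C>0$, let $p^*(x)$ be the largest efficiency over all $R$.

\begin{theorem}[Minimum training time]\label{th:time}
As $\epsilon\to0$,
\begin{equation}\label{eq:time}
T^*(\epsilon)=\frac{\ln(1/\epsilon)}{\lambda^*}+O(1),\qquad
\lambda^*=\max_{x>0}\frac{-\ln(1-\theta p^*(x))}{T_C+x}.
\end{equation}
It is attained by the constant deadline $T_C+x^*$, where $x^*$ is a maximizer, and by the unique rate $R$ that solves
\begin{equation}\label{eq:R}
2^{R/(\beta x^*)}(4^R-1)=2\beta x^*\,\snr .
\end{equation}
For $M=2$, the same holds for arbitrary data.

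Moreover, define $y$ by $y2^y=\snr/\ln2$, and put $q_0=e^{-(2^y-1)/\snr}$ and $x_0=1/(2\beta y\ln2)$. As $\beta T_C\to0$ with $\theta$ and $\snr$ fixed,
\begin{equation}\label{eq:sqrt}
x^*\sim\sqrt{\frac{2T_Cx_0}{1-\theta q_0}},\qquad R\sim\beta x^*y .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~G.\end{proof}

\begin{remark}[Comparison with the SGD design]
The packet length in \eqref{eq:sqrt} is the one that \cite[Prop.~2]{zhang} derives for sparsified SGD. Their rule is therefore also right for the best protocol under strong compression, and \eqref{eq:R} corrects it at higher rates. Their deadline changes during training. For the best protocol, adapting the deadline saves at most an additive constant.
\end{remark}

\section{Numerical Results}
Table~\ref{tab} evaluates \eqref{eq:law}; it is not a simulation. One bit per coordinate with $10\%$ outage needs about $1.5$ times as many rounds as a perfect link.

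\begin{table}[h]
\centering
\caption{Optimal rounds per tenfold reduction of the error ($\kappa=10^4$, independent datasets)}\label{tab}
\begin{tabular}{c|c|ccc}
$M$&$\theta$&$R\to\infty,\ q=1$&$R=1,\ q=0.9$&$R=0.1,\ q=0.9$\\\hline
2&0.0392&58&86&503\\
10&0.0645&35&52&305\\
100&0.1818&11&18&108
\end{tabular}
\end{table}

\section{Conclusion}
Compression and outage enter the optimal convergence rate through the single number $q(1-4^{-R})$. We found the exact law for independent datasets with identical links, and for two devices with arbitrary data and schedules. It determines the minimum training time and the settings that attain it. For three or more devices, two exact constants remain open: the one for unequal links, and the one for arbitrary data outside the asymptotic regimes settled by Theorem~\ref{th:many}.

\appendices
\section{Proof of Lemma~\ref{le:code}}
We use a random spherical code \cite{sakrison}. Round $|e|$ at random, without bias, to an adjacent multiple of $1/S$. This takes $O(\log S)$ bits. The remaining bits index $2^{RS-O(\log S)}$ independent uniform unit vectors, drawn from fresh shared randomness. Send the vector $u$ that maximizes $\langle u,e\rangle$.

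By symmetry, $\E u=c_Se/|e|$ for $e\ne0$. For fixed $x\in(0,1)$, the cap $\{u_1\ge x\}$ has measure $(1-x^2)^{S/2}e^{o(S)}$. Hence $c_S^2\to1-4^{-R}$. If the packet arrives, the server outputs the rounded norm times $u/(qc_S)$. Otherwise it outputs zero. The three claims follow.

In each of our schemes, induction shows that all vectors in the first $N$ rounds are bounded independently of $S$. The $o(1)$ terms therefore vanish in the limit, and we omit them in Appendices B, E and F.

\section{Proof of Proposition~\ref{pr:ach}}
Rescale the losses so that $\mu\ell=1$, which changes only constants. Put
\[
\sigma=\tfrac{\mu+\ell}2,\qquad\alpha=1+\sigma\gamma,\qquad\alpha'=\sigma+\gamma,\qquad Q=1+2\sigma\gamma+\gamma^2 .
\]
We first check that
\begin{equation}\label{eq:id}
\theta\big(a\alpha^2+(1-a)\alpha'^2\big)=Q .
\end{equation}
We have $\alpha^2=Q+(\sigma^2-1)\gamma^2$ and $\alpha'^2=Q+\sigma^2-1$. Also, \eqref{eq:theta} reads $1-\theta=\theta^2a(1-a)(\sigma^2-1)$. So \eqref{eq:id} is equivalent to
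\[
a(1-\theta(1-a))\gamma^2-2\theta a(1-a)\sigma\gamma+(1-a)(1-\theta a)=0 .
\]
The discriminant vanishes by \eqref{eq:theta}, and \eqref{eq:gamma} is the double root.

Fix a round and condition on $\F$. The losses remain independent, because the likelihood of the transcript is a product with one factor per device. Let
\[
X=w^*-w,\qquad Y_m=\nabla f_m(w^*)-y_m,\qquad\Psi=\E|X|^2+a\sum_m\E|Y_m|^2 .
\]
Then $\E X=\E Y_m=0$ and $\sum_mY_m=0$. Since $\nabla f_m(w+e_m)=y_m-\gamma e_m$, we may apply \eqref{eq:sector} to $\Delta w=X-e_m$ and $\Delta g=Y_m+\gamma e_m$. Averaging over $m$ cancels the terms $\langle X,Y_m\rangle$ and gives
\begin{equation}\label{eq:corr}
\Psi+aQ\sum_m\E|e_m|^2\le2a\sum_m\E\langle\alpha X-\alpha'Y_m,e_m\rangle .
\end{equation}

Let $\eta=\theta\min_mp_m$. We may assume $\eta>0$. Let $\widehat e_m$ be the received estimate of $e_m-\E e_m$, and put $\widehat e=a\sum_m\widehat e_m$. Consider the estimates
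\[
w^+=w+\eta\alpha\widehat e,\qquad y_m^+=y_m-\eta\alpha'(\widehat e_m-\widehat e).
\]
The $\widehat e_m$ are independent and centered, and $\E|\widehat e_m|^2\le\E|e_m|^2/p_m$. Subtracting $\E e_m$ does not change the correlations in \eqref{eq:corr}. So the error of these estimates is
\[
\Psi-2\eta a\sum_m\E\langle\alpha X-\alpha'Y_m,e_m\rangle+\eta^2a\big(a\alpha^2+(1-a)\alpha'^2\big)\sum_m\E|\widehat e_m|^2 .
\]
By \eqref{eq:id} and \eqref{eq:corr}, this is at most
\[
(1-\eta)\Psi-\eta aQ\sum_m\Big(1-\frac{\eta}{\theta p_m}\Big)\E|e_m|^2\le(1-\eta)\Psi .
\]
The new conditional means do at least as well. Initially $\Psi$ is bounded by a constant, and $f(w)-f(w^*)\le\ell|X|^2/2$. This proves the claim.

\section{Proof of Proposition~\ref{pr:conv}}
Information is measured in nats. For a random vector $X\in\mathbb R^S$ with differential entropy $\mathsf h(X)$, write $\sN(X)=Se^{2\mathsf h(X)/S}/(2\pi e)$. We use three known facts.
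\begin{enumerate}
\item[(F1)] $\sN(X)\le\tr\Cov X$. If $G\sim\mathcal N(0,vI/S)$ is independent of $X$, then $\sN(X+G)\ge\sN(X)+v$ \cite{ct}.
\item[(F2)] Let $X$ have a finite fourth moment, and let $Y_\tau=\sqrt\tau X+W$ with $W$ independent and standard Gaussian. Then $I(X;Y_\tau)\le\frac\tau2\tr\Cov X$, and $\frac d{d\tau}\E\tr\Cov(X|Y_\tau)=-\E\|\Cov(X|Y_\tau)\|_F^2$ \cite{ct,pp}.
\item[(F3)] Let $\nu_0$ be the uniform law on orthogonal projections of a given rank. Any law $\nu$ has a coupling with $\nu_0$ such that $\E\|\Pi-\widetilde\Pi\|_F^2\le(C/S)\,{\rm KL}(\nu\|\nu_0)$, with $C$ absolute. This is Talagrand's inequality on $SO(S)$ \cite{ov,meckes}, pushed through the $2$-Lipschitz map $O\mapsto O\Pi_0O^\top$.
\end{enumerate}

In part (b), we pad the protocol to $N=\lceil T/T_C\rceil$ rounds with empty rounds of zero duration. In both parts $N$ is then fixed, and $q_mR_m$ is bounded. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $S\to\infty$ and are uniform over protocols.

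\subsection{The Instance}
Put $\Gamma=\sum_m\gamma_m$ and $\varphi_m(z)=(\gamma_m-z)/(z+\Gamma_m)$. Define $\delta_m>0$ and $u_m\in[0,1]$ by
\[
\varphi_m(a_m\mu)=u_m\delta_m,\qquad\varphi_m(a_m\ell)=-(1-u_m)\delta_m .
\]
Then $v_m=u_m(1-u_m)\delta_m^2$.

Let $\Pi_m$ be a uniform projection of rank $\lfloor u_mS\rfloor$, and let $c_m$ be uniform on the sphere of radius $c_0$. Take all of these independent. Set
\[
H_m=a_m\big(\mu I+(\ell-\mu)\Pi_m\big),\qquad b_m=\frac{(H_m+\Gamma_mI)c_m}{\Gamma},\qquad a_mf_m(w)=\tfrac12w^\top H_mw-b_m^\top w .
\]
Assumption~1 holds for a small enough constant $c_0>0$. Define
\[
A_m=\varphi_m(H_m)=-\delta_m(\Pi_m-u_mI),\qquad B_m=I+A_m=\Gamma(H_m+\Gamma_mI)^{-1}.
\]
For vectors $s_1,\dots,s_M$, define the residuals
\begin{equation}\label{eq:res}
r_m=c_m+A_m\sum_{j\ne m}s_j-s_m .
\end{equation}
Put $w=\sum_js_j/\Gamma$, $y_m=\gamma_mw-s_m$ and $g_m(w)=H_mw-b_m$. Substitution gives
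\begin{equation}\label{eq:res2}
r_m=B_m\big(y_m-g_m(w)\big),\qquad\sum_my_m=0 .
\end{equation}

\subsection{A Copy of the Residual with Gaussian Increments}
Fix a protocol. Alongside it we construct public $\sigma$-fields $\F_t$, public vectors $s_m$, and a private vector $z_m$ for each device. The protocol ignores these additions. Every step either draws private variables from a device's own state and the public information, or publishes a function of them. So the private states stay conditionally independent given $\F_t$.

Initially $\F_0$ holds the shared randomness and $s_m=0$. Let $z_m=\chi c_m/\sqrt S$, where $\chi$ is an independent chi variable with $S$ degrees of freedom. Thus $z_m\sim\mathcal N(0,c_0^2I/S)$ and $\E|r_m-z_m|^2=o(1)$. We will maintain $\E[z_m|\F_t]=0$. Round $t$ has three steps.

\emph{Step 1: publish.} Draw $\tau_m$ uniformly from $[0,\sqrt S]$. Let $O_m$ consist of the outage indicator of device $m$, its delivered packet, $\tau_m$, and $\sqrt{\tau_m}z_m$ plus fresh standard Gaussian noise. Add all the $O_m$ to $\F_{t-1}$ to obtain $\F_t$. Put
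\[
\xi_m=\E[z_m|\F_t]=\E[z_m|\F_{t-1},O_m],\qquad\zeta_m=\sum_{j\ne m}\xi_j,\qquad s_m'=s_m+\xi_m .
\]
By \eqref{eq:res}, $r_m'=r_m-\xi_m+A_m\zeta_m$. Given $\F_{t-1}$, the $\xi_j$ are independent and centered, and $\Cov(\xi_j|\F_{t-1})\preceq\Cov(z_j|\F_{t-1})$.

\emph{Step 2: couple.} Apply (F3) to the conditional law of $\Pi_m$ given $(\F_{t-1},O_m,z_m)$. This gives a uniform projection $\widetilde\Pi_m$ that is independent of that triple and satisfies
\begin{equation}\label{eq:T2}
\E\|\Pi_m-\widetilde\Pi_m\|_F^2\le\frac CS\,I(\Pi_m;\F_{t-1},O_m,z_m).
\end{equation}
Given $\F_{t-1}$, the tuple $(\Pi_m,\widetilde\Pi_m,O_m,z_m)$ is independent of $(O_j)_{j\ne m}$. Hence $\widetilde\Pi_m$ is also independent of $(\F_t,z_m)$.

\emph{Step 3: update.} If $v_m|\zeta_m|=0$, then $A_m\zeta_m=0$, and we set $G_m=0$. Otherwise write
\[
\widetilde\Pi_m\zeta_m=\omega\zeta_m+\sqrt{\omega(1-\omega)}\,|\zeta_m|\,U .
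\]
Given $(\F_t,z_m)$, the vector $U$ is uniform on the unit sphere of $\zeta_m^\perp$, and the beta variable $\omega$ satisfies $\E(\omega-u_m)^2=O(1/S)$. Take a fresh chi variable $\chi'$ with $S-1$ degrees of freedom and a fresh standard normal $n$. Set
\[
G_m=-\sqrt{v_m/S}\,\big(\chi'|\zeta_m|U+n\zeta_m\big).
\]
Given $(\F_t,z_m)$, this vector is exactly $\mathcal N(0,v_m|\zeta_m|^2I/S)$. Moreover,
\begin{equation}\label{eq:gauss}
\E\big|G_m+\delta_m(\widetilde\Pi_m-u_mI)\zeta_m\big|^2=o(1)\,\E|\zeta_m|^2 .
\end{equation}
Finally, with fresh noise $W_m\sim\mathcal N(0,I/S^2)$, set
\[
z_m'=z_m-\xi_m+G_m+W_m .
\]

\subsection{The Copy Stays Close}
We claim that after every round
\begin{equation}\label{eq:close}
\E|r_m-z_m|^2=o(1).
\end{equation}
Jensen's inequality and induction give $\E|z_m|^4=O(1)$.

Integrate the identity in (F2) over $\tau_m$, conditionally on $\F_{t-1}$ and the packet. This gives $\E\|\Cov(z_m|\F_t)\|_F^2\le\E|z_m|^2/\sqrt S$. Step~3 adds $(v_m|\zeta_m|^2/S+S^{-2})I$ to this covariance, and the initial covariance is $c_0^2I/S$. So at the start of every round,
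\begin{equation}\label{eq:spread}
\E\|\Cov(z_m|\F_{t-1})\|_F^2=O(S^{-1/2}).
\end{equation}

Next, split the information in \eqref{eq:T2} as
\[
I(\Pi_m;\F_{t-1})+I(\Pi_m;z_m|\F_{t-1})+I(\Pi_m;O_m|\F_{t-1},z_m).
\]
Each packet of device $m$ contributes $O(S)$. Each Gaussian observation contributes $O(\sqrt S)$, by (F2). The other devices contribute nothing, by conditional independence. So the first and third terms are $O(S)$.

The middle term is zero in the first round. In later rounds, $z_m$ contains the independent noise $W_m$, so the Gaussian capacity formula bounds this term by $\frac S2\ln(1+O(S))$. Therefore $\E\|\Pi_m-\widetilde\Pi_m\|_F^2=O(\log S)$.

Given $\F_{t-1}$, the centered vector $\zeta_m$ is independent of $\Pi_m-\widetilde\Pi_m$, whose operator norm is at most one. Cauchy--Schwarz and \eqref{eq:spread} give
\[
\E|(\Pi_m-\widetilde\Pi_m)\zeta_m|^2=\E\tr\big[(\Pi_m-\widetilde\Pi_m)^2\Cov(\zeta_m|\F_{t-1})\big]=O\big(S^{-1/4}\sqrt{\log S}\big).
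\]
Together with \eqref{eq:gauss}, this shows $\E|A_m\zeta_m-G_m-W_m|^2=o(1)$. That vector is the increment of $r_m-z_m$, so \eqref{eq:close} follows.

\subsection{The Potential}
At the start of round $t$, let $\sN_m$ be the entropy power of the conditional law of $z_m$ given $\F_{t-1}$. Let $\sV_m=\E[|z_m|^2|\F_{t-1}]$ and $\mathsf X_m=\E[|\xi_m|^2|\F_{t-1}]$. These are random variables, and $\sN_m\le\sV_m$. Primes denote their values after the round.

Condition on $\F_{t-1}$ and on the outage indicator, which is independent of $z_m$. The information in $O_m$ about $z_m$ is at most $\sqrt S\,\sV_m/2$ on outage. On success it is at most $R_mS\ln2+\sqrt S\,\sV_m/2$. By Jensen's inequality, the expected entropy power after Step~1 is at least
\[
(1-q_m+q_m4^{-R_m})\,e^{-\sV_m/\sqrt S}\,\sN_m\ge(1-p_m)\sN_m-\sV_m^2/\sqrt S .
\]
Now apply (F1) to Step~3, and use the orthogonality of the $\xi_j$. This gives
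\begin{align}
\E[\sN_m'|\F_{t-1}]&\ge(1-p_m)\sN_m+v_m\sum_{j\ne m}\mathsf X_j-\sV_m^2/\sqrt S,\label{eq:N}\\
\E[\sV_m'|\F_{t-1}]&\ge\sV_m-\mathsf X_m+v_m\sum_{j\ne m}\mathsf X_j.\label{eq:V}
\end{align}

For $k\ge0$ with $\Lambda k\le k$, define
\[
\Phi(k)=\sum_m\big[k_m\sN_m+(\Lambda k)_m(\sV_m-\sN_m)\big].
\]
Multiply \eqref{eq:N} by $k_m-(\Lambda k)_m$ and \eqref{eq:V} by $(\Lambda k)_m$, and sum over $m$. The terms $\mathsf X_j$ cancel, because $\sum_mk_mv_m\sum_{j\ne m}\mathsf X_j=\sum_j(\Lambda k)_j\mathsf X_j$. We obtain
\begin{equation}\label{eq:pot}
\E[\Phi'(k)|\F_{t-1}]\ge\sum_m\big[(D(P_t)k)_m\sN_m+(\Lambda k)_m(\sV_m-\sN_m)\big]-\sum_m\frac{k_m\sV_m^2}{\sqrt S}.
\end{equation}
The last sum has expectation $o(1)$.

For (a), put $k^{(N)}=h$ and $k^{(t-1)}=D(P_t)k^{(t)}$. If $\Lambda k^{(t)}\le k^{(t)}$, then
\[
\Lambda k^{(t-1)}\le\Lambda k^{(t)}\le k^{(t-1)}\le k^{(t)} .
\]
So \eqref{eq:pot} applies in every round, and its first sum is at least $\Phi(k^{(t-1)})$. Initially $\sN_m=\sV_m=c_0^2$, and always $\Phi(h)\le\sum_mh_m\sV_m$. Hence, at the end,
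\begin{equation}\label{eq:end}
\sum_mh_m\E|z_m|^2\ge c_0^2\,\one^\top D(P_1)\cdots D(P_N)h-o(1).
\end{equation}

For (b), take $k=h$ in every round. Since $D(P)h\le h$, we have $\lambda\ge0$. The first sum in \eqref{eq:pot} is therefore at least $e^{-\lambda T_D}\Phi(h)$. The deadline is $\F_{t-1}$-measurable. So the expectation of $e^{\lambda\cdot(\text{elapsed time})}\Phi(h)$ falls by at most $o(1)$ per round. This gives \eqref{eq:end} with right side $c_0^2e^{-\lambda T}\one^\top h-o(1)$.

\subsection{From Residuals to the Optimality Gap}
Below, $C$ depends only on the parameters of the instance. Let
\[
\bar g_m=\E[g_m(\widehat w)|\F_N],\qquad\widehat y_m=\bar g_m-\frac1M\sum_j\bar g_j,\qquad\widehat r_m=B_m\big(\widehat y_m-g_m(\widehat w)\big).
\]
By conditional independence,
\[
\E|\nabla f(\widehat w)|^2=\E\Big|\sum_m\bar g_m\Big|^2+\sum_m\E|g_m(\widehat w)-\bar g_m|^2\ge\sum_m\E|g_m(\widehat w)-\widehat y_m|^2 .
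\]
Thus $\sum_m\E|\widehat r_m|^2\le C\,\E|\nabla f(\widehat w)|^2$.

Take $w$ and $y_m$ from \eqref{eq:res2} at the end of the protocol. The differences $\Delta w=w-\widehat w$ and $\Delta y_m=y_m-\widehat y_m$ are public, and $\sum_m\Delta y_m=0$. Since $B_mH_m=\Gamma I-\Gamma_mB_m$,
\begin{equation}\label{eq:diff}
r_m-\widehat r_m=B_m(\Delta y_m+\Gamma_m\Delta w)-\Gamma\Delta w .
\end{equation}
Put $\bar B_m=\E[B_m|\F_N]$ and $\varepsilon_m=\E[r_m-\widehat r_m|\F_N]$. Then
\[
\bar B_m^{-1}\varepsilon_m=\Delta y_m-(\Gamma\bar B_m^{-1}-\Gamma_mI)\Delta w .
\]
The symmetric matrix in parentheses has its spectrum in $[a_m\mu,a_m\ell]$. Summing over $m$ gives $|\Delta w|\le C\sum_j|\varepsilon_j|$, and the same bound follows for each $|\Delta y_m|$.

By \eqref{eq:close} and $\E[z_m|\F_N]=0$, we have $\E|\varepsilon_m|^2\le2\E|\widehat r_m|^2+o(1)$. Now \eqref{eq:diff} and \eqref{eq:close} give
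\[
\sum_m\E|z_m|^2\le C\,\E|\nabla f(\widehat w)|^2+o(1)\le2C\ell\,\E[f(\widehat w)-f(w^*)]+o(1).
\]
Combining this with \eqref{eq:end} proves both parts.

\section{Proof of Theorem~\ref{th:ind}}
Both upper bounds follow from Proposition~\ref{pr:ach}.

\emph{Identical links.} Put $n=M-1$ and $\varrho=1-\theta$, and take $\gamma_m=z/M$ for all $m$. By \eqref{eq:v}, the equation $nv_m=\varrho$ is
\[
n(z-\mu)(\ell-z)=\varrho(\mu+nz)(\ell+nz).
\]
Its discriminant is $n[n(1-\varrho)^2(\ell-\mu)^2-4\varrho M^2\mu\ell]$, which is zero by \eqref{eq:theta}. The double root is $z=(1-\varrho)(\mu+\ell)/(2+2n\varrho)>0$. There the right side is positive, so $z\in(\mu,\ell)$. Hence $\Lambda\one=\varrho\one$ and $D(pI)\one=(1-\theta p)\one$. Proposition~\ref{pr:conv}(a) gives \eqref{eq:law}.

\emph{Unequal links.} We use the M\"obius normalization familiar from alternating-direction methods \cite{wach}.

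\begin{lemma}\label{le:mob}
Let $0<\mu_m<\ell_m$ for $m=1,2$, and define $K>1$ by
\[
K^2=\frac{(\ell_1+\mu_2)(\ell_2+\mu_1)}{(\mu_1+\mu_2)(\ell_1+\ell_2)} .
\]
There are $\gamma_m\in(\mu_m,\ell_m)$ and $v_m>0$ such that $\varphi_m(z)=(\gamma_m-z)/(z+\gamma_{3-m})$ satisfies
\[
\varphi_m(\mu_m)=-\varphi_m(\ell_m)=\sqrt{v_m},\qquad\sqrt{v_1v_2}=\frac{K-1}{K+1}.
\]
\end{lemma}
\begin{proof}
Let $x=\sqrt{(K-1)/(K+1)}$. The quadruples $(-\ell_2,-\mu_2,\mu_1,\ell_1)$ and $(-1/x,1/x,x,-x)$ have the same cross-ratio $K^2$. So a real M\"obius map sends the first to the second. It is a homeomorphism of the projective line. It therefore has a zero $\gamma_1\in(\mu_1,\ell_1)$ and a pole $-\g_2\in(-\ell_2,-\mu_2)$, where we write $\gamma_2=\g_2$, and it equals $c\varphi_1$ for some $c>0$. Since $\varphi_2(z)=1/\varphi_1(-z)$, the claim holds with $\sqrt{v_1}=x/c$ and $\sqrt{v_2}=cx$.
\end{proof}

Let device 1 have efficiency $p_{\min}$. For $j\ge3$, take $\gamma_j=\mu/M$, so that $v_j=0$. Apply Lemma~\ref{le:mob} to $[\mu/M,\ell/M]$ and its translate by $(M-2)\mu/M$, and subtract that translation from $\gamma_2$. The numbers $v_1,v_2$ then agree with \eqref{eq:v}.

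With $x=(\kappa-1)/M$, we have $K^2=(1+x)^2/(1+2x)\ge(1+x)/2$. The square root in $\theta(1/M)$ is at most $\sqrt{1+x}$. Therefore
\[
1-v_1v_2\le\frac4{1+K}\le2\sqrt2\,\theta .
\]
Take $h_1=1$, $h_2=v_1$, and $h_j=v_1+v_1v_2$ for $j\ge3$. Then $(\Lambda h)_1=v_1v_2$ and $(\Lambda h)_j=h_j$ for $j\ge2$. So $D(P)h\ge(1-2\sqrt2\,\theta p_{\min})_+h$, and Proposition~\ref{pr:conv}(a) finishes the proof.

\section{Proof of Theorem~\ref{th:two}}
Apply Lemma~\ref{le:mob} with $\mu_m=a_m\mu$ and $\ell_m=a_m\ell$. Then $K^2=1+a_1a_2(\kappa-1)^2/\kappa$, so $\sqrt{v_1v_2}=\varrho$.

\emph{Lower bound.} Conjugation by ${\rm diag}(\sqrt{v_m})$ turns $D(P_t)$ into $K_t$. Apply Proposition~\ref{pr:conv}(a) with $h_m=1/\sqrt{v_m}$, for which $\Lambda h=\varrho h$.

\emph{Upper bound.} Write $j=3-m$ and $g_m=a_m\nabla f_m$. Define $\mathcal T_m(z)=\gamma_mw-g_m(w)$, where $w$ solves $\gamma_jw+g_m(w)=z$.

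The polynomial $(\gamma_m-x)^2-v_m(x+\gamma_j)^2$ vanishes at $\mu_m$ and $\ell_m$, and is negative at $\gamma_m$. It thus equals $c(x-\mu_m)(x-\ell_m)$ for some $c>0$. By \eqref{eq:sector},
\[
|\Delta\mathcal T_m|^2-v_m|\Delta z|^2=c\,\langle\Delta g_m-\mu_m\Delta w,\ \Delta g_m-\ell_m\Delta w\rangle\le0 .
\]
Also, $s_m^*=\gamma_mw^*-g_m(w^*)$ satisfies $\mathcal T_m(s_j^*)=s_m^*$.

Start from $s_1=s_2=0$. In each round, device $m$ sends $e_m=\mathcal T_m(s_j)-s_m$ by Lemma~\ref{le:code}, and the server sets $s_m'=s_m+p_m\widehat e_m$. If $p_m=0$, it leaves $s_m$ unchanged. Expanding the square gives
\[
\E|s_m'-s_m^*|^2\le(1-p_m)\E|s_m-s_m^*|^2+p_m\E|\mathcal T_m(s_j)-s_m^*|^2 .
\]
So the vector $E$ with entries $\E|s_m-s_m^*|^2/\sqrt{v_m}$ satisfies $E'\le K_tE$. The output $(s_1+s_2)/(\gamma_1+\gamma_2)$ gives $\Ea\lesssim\one^\top K_N\cdots K_1\one$.

Finally, let $J=\left(\begin{smallmatrix}1&-\varrho\\-\varrho&1\end{smallmatrix}\right)$. Then $K_t=I-P_tJ$, so $JK_t=K_t^\top J$. Also $J\one=(1-\varrho)\one$. Hence $\one^\top K_N\cdots K_1\one=\one^\top K_1\cdots K_N\one$.

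\section{Proof of Theorem~\ref{th:many}}
\emph{Lower bound.} Theorem~\ref{th:ind} gives $n_2$, because $\theta\sim2\sqrt{M/\kappa}$. For $n_1$, split the devices into two nearly equal groups with one loss per group. Two devices can simulate the protocol using perfect links of a larger finite rate. Theorem~\ref{th:two} then gives $\Ea\gtrsim\varrho^N$, with $1-\varrho\sim4/\sqrt\kappa$.

\emph{Reduction.} By passing to subsequences, assume $p\sqrt M\to c\in[0,\infty]$. The scheme below needs only independent unbiased estimates with variance at most $|d_m|^2/p$. It suffices to treat $0<c<\infty$, for the following reasons.
\begin{itemize}
\item If $c=\infty$, run the scheme with the smaller efficiency $c'/\sqrt M$, and let $c'\to\infty$.
\item If $c=0$, average $\lceil c'/(p\sqrt M)\rceil$ independent transmissions of each message, and let $c'\to0$.
\end{itemize}

\emph{Scheme.} Rescale so that $\mu\ell=1$. Fix $\varepsilon\in(0,1)$ and $\tau>4/c^2$, and put $\gamma=\sqrt{1+\tau}$. For a family $(x_m)$, let $\bar x$ be its average. Write $x_m^\circ=x_m-\bar x$ and $\|x\|^2=M^{-1}\sum_m|x_m|^2$.

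Device $m$ keeps a private vector $s_m$ and a public vector $r_m$, both initially zero. In each round it solves $\gamma w_m+g_m=i_m$, where $g_m=\nabla f_m(w_m)$ and $i_m=2\bar r-s_m$. It then computes
\[
o_m=\gamma w_m-g_m,\qquad s_m^+=\varepsilon s_m+(1-\varepsilon)o_m,\qquad d_m=s_m^+-r_m,
\]
and sends $d_m$. With $\widehat d$ the average of the received estimates $\widehat d_m$, the updates are
\[
r_m'=r_m+\widehat d+p(\widehat d_m-\widehat d),\qquad s_m'=s_m^+-\tau p(d_m-\widehat d).
\]
The output is $\bar r/\gamma$.

\emph{Analysis.} The state $s_m=r_m=\gamma w^*-\nabla f_m(w^*)$ is a fixed point. Measure every variable from its value there. Let $v=\bar r-\bar s$, and define
\[
\Psi=\varepsilon\|s\|^2+(1-\varepsilon)\|i\|^2+\tau\|r^\circ\|^2+\varepsilon|v|^2,\qquad
\Delta=\|o-s\|^2+|v|^2+\|d^\circ\|^2 .
\]
Condition on the current state. The noise $n=\widehat d-\bar d$ is centered, with $\E|n|^2\le\|d\|^2/(Mp)$. We have $i^\circ=-s^\circ$, and
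\begin{gather*}
\bar s'=\bar s^++\tau pn,\qquad\bar i'=\bar s^++(2-\tau p)n,\qquad v'=(1-\tau p)n,\\
s'^\circ=s^{+\circ}-\tau pd^\circ,\qquad r'^\circ_m=r^\circ_m+p(\widehat d_m-\widehat d).
\end{gather*}
For $\tau p\le1$, the coefficient of $|n|^2$ in $\Psi'$ is at most $4$. Expanding gives
\[
\E\Psi'\le\|s^+\|^2+\tau\|r^\circ\|^2-\big(2\tau p-\tau(1+\tau)p^2\big)\|d^\circ\|^2+\Big(\frac4{Mp}+\tau p\Big)\|d\|^2 .
\]
Now use $4/(Mp)=(4/c^2+o(1))p$, $\bar d=(1-\varepsilon)(\bar o-\bar s)-v$, and
\[
\|s^+\|^2=\varepsilon\|s\|^2+(1-\varepsilon)\|o\|^2-\varepsilon(1-\varepsilon)\|o-s\|^2 .
\]
Put $\delta=(\tau-4/c^2)/2$. Since $p\to0$, eventually
\begin{equation}\label{eq:many}
\E\Psi'\le\Psi-(1-\varepsilon)\big(\|i\|^2-\|o\|^2\big)-\delta p\Delta .
\end{equation}
By \eqref{eq:sector},
\[
\|i\|^2-\|o\|^2=\frac{4\gamma}{M}\sum_m\langle w_m,g_m\rangle\ge\frac{4\Psi_0}{\gamma(\mu+\ell)},\qquad
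\Psi_0=|\gamma\bar w|^2+(1+\tau)\|g^\circ\|^2 .
\]
Furthermore,
\[
\gamma\bar w=\bar s+v+\tfrac12(\bar o-\bar s),\qquad
-g^\circ=s^\circ+\tfrac12(o-s)^\circ,\qquad
r^\circ=s^\circ+(1-\varepsilon)(o-s)^\circ-d^\circ .
\]
These identities and $\bar i=\bar s+2v$ imply $\Psi\le(1+\varepsilon)\Psi_0+C_{\varepsilon,\tau}\Delta$. Since $p(\mu+\ell)\sim c\sqrt{\kappa/M}\to\infty$, the last term of \eqref{eq:many} absorbs the resulting multiple of $\Delta$. Hence
\[
\E\Psi'\le\Big(1-\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{4-o(1)}{\sqrt{\kappa(1+\tau)}}\Big)\Psi .
\]
The output error is at most a constant times $\Psi$. Letting $\varepsilon\to0$ and $\tau\to4/c^2$ gives $\sqrt{n_1^2+n_2^2}$.

\section{Proof of Theorem~\ref{th:time}}
The function $R\mapsto\ln(1-4^{-R})-(2^{R/(\beta x)}-1)/\snr$ is strictly concave and tends to $-\infty$ at both ends. Its stationary point is given by \eqref{eq:R}, with $x$ in place of $x^*$. The objective in \eqref{eq:time} is continuous and positive, and it tends to zero at both ends. So $x^*$ exists.

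Using the constant plan in Theorem~\ref{th:ind} gives $T^*(\epsilon)\le\ln(1/\epsilon)/\lambda^*+O(1)$. For $M=2$, Theorem~\ref{th:two} gives the same for arbitrary data. Conversely, take the parameters for identical links from Appendix~D. Every admissible round satisfies
\[
D(P)\one\ge\big(1-\theta p^*(T_D-T_C)\big)\one\ge e^{-\lambda^*T_D}\one .
\]
Proposition~\ref{pr:conv}(b) gives the matching lower bound.

For \eqref{eq:sqrt}, put $z=x/x_0$, $z_C=T_C/x_0$ and $g(z)=-\ln(1-\theta p^*(x))$. The number $y$ is the unique, nondegenerate maximizer of $y'e^{-(2^{y'}-1)/\snr}$. Writing $R=\beta xy'$, we see that the optimal $y'$ is $y+O(z)$ as $z\to0$. Thus $p^*=q_0(z-z^2/2)+O(z^3)$, and
\[
g(z)=\theta q_0z\Big(1-\frac{1-\theta q_0}{2}\,z+O(z^2)\Big).
\]
Also $-\ln(1-b+be^{-u})<bu$ for $0<b<1$ and $u>0$. It follows that $g(z)/z<\theta q_0$ for all $z>0$. Since $g$ is bounded, every maximizer of $g(z)/(z+z_C)$ satisfies $z\to0$ and $z_C/z\to0$ as $z_C\to0$. It therefore asymptotically minimizes $(1-\theta q_0)z/2+z_C/z$. This gives \eqref{eq:sqrt}.

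\begin{thebibliography}{99}
\bibitem{zhang} M. Zhang, Y. Li, D. Liu, R. Jin, G. Zhu, C. Zhong, and T. Q. S. Quek, ``Joint compression and deadline optimization for wireless federated learning,'' arXiv:2305.03969, 2023.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\bibitem{ak} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{hhy} Y. He, X. Huang, and K. Yuan, ``Unbiased compression saves communication in distributed optimization: When and how much?'' arXiv:2305.16297, 2023.
\bibitem{lkh} C.-Y. Lin, V. Kostina, and B. Hassibi, ``Differentially quantized gradient methods,'' arXiv:2002.02508, 2020.
\bibitem{btd} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
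\bibitem{toe} Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, ``Quantized federated learning under transmission delay and outage constraints,'' \emph{IEEE J. Sel. Areas Commun.}, 2022.
\bibitem{msl} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' arXiv:1902.11163, 2019.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{defazio} A. Defazio, ``A simple practical accelerated method for finite sums,'' in \emph{NeurIPS}, 2016.
\bibitem{cp} P. L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, 2015.
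\bibitem{fedsplit} R. Pathak and M. J. Wainwright, ``FedSplit: An algorithmic framework for fast federated optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{tny} Y. Takezawa, K. Niwa, and M. Yamada, ``Communication compression for decentralized learning with operator splitting methods,'' arXiv:2205.03779, 2022.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{vamp} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{ne} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, 2004.
\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, 2020.
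\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{spag} H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massouli\'e, ``Statistically preconditioned accelerated gradient method for distributed optimization,'' in \emph{ICML}, 2020.
\bibitem{sakrison} D. J. Sakrison, ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inf. Theory}, 1968.
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{pp} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{ov} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, 2000.
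\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{wach} E. Wachspress, \emph{The ADI Model Problem}. Springer, 2013.
\end{thebibliography}
\end{document}
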